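# A Short Convergence Proof for Quasi-Newton Quantization under Quadratic Cost, Bounded Support, or a Density Bound

Claude

*Autonomous unpublished manuscript*

Löhndorf and Wozabal (2023) discretize distributions with a stochastic quasi-Newton method for the Wasserstein distance of order $r\ge2$. They state that the gradient of the quantization error tends to zero almost surely for every absolutely continuous distribution with a finite moment of order $2r-2$. We give a short, self-contained proof of this statement in full for $r=2$. For $r>2$, we prove it when, in addition, the support is bounded or certain weighted marginal densities are bounded. Without such a condition, we obtain the conclusion only on an explicit event, which includes all runs with square-summable steps. For $r>2$, we therefore fall short of the stated generality.

*Key words:* stochastic approximation, optimal quantization, online k-means, scenario lattices

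## 1. Introduction

A scenario lattice represents each stage of a Markov process by finitely many centers. Löhndorf and Wozabal (2023) learn these centers from samples, scaling each update by the inverse of an accumulated diagonal Hessian. Their main result, Proposition 1, asserts that the gradient of the quantization error vanishes almost surely in the limit. The difficulty is that a rarely selected center keeps large stepsizes, and that the gradient is discontinuous where two centers meet.

For $r=2$, the method is the k-means procedure of MacQueen (1967), which Bottou and Bengio (1994) interpret as a Newton method. For absolutely continuous distributions with bounded convex support, MacQueen shows that the error converges and that the gradient vanishes in the Cesàro sense. Pagès (1998) obtains convergence to critical points for deterministic stepsizes and bounded, compactly supported densities, provided that the centers stay apart (see Patra 2011). Dasgupta et al. (2022) allow random, center-specific stepsizes under bounded support and a nondegeneracy condition. They leave the running-mean stepsizes unresolved and analyze a modified rule.

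The argument of Löhndorf and Wozabal (2023) is the only one we know for general $r$. It combines moment bounds for all centers, decay rates for the stepsizes, and several supermartingales. Two of its steps are not available under the stated assumptions. First, the gradient need not be Lipschitz (see Patra 2011, Remark 2.1). For $r=2$, the uniform distribution on $[0,1]$, and two centers with $x_2=1/2$, the derivative in $x_1$ jumps from $1/8$ to $-1/8$ at $x_1=1/2$. Second, for $r>2$ the stepsize depends on the current sample, so the scaled noise need not be centered. We use none of their lemmas.

Our main idea is to control only those centers that receive a positive share of the first $k$ samples. They barely move during $o(k)$ iterations. Once the error is known to converge, the gradient can be large in such a window only if two centers nearly coincide, and we show that such a pair can neither persist nor separate. This requires no Lipschitz constant and no stepsize rates or position bounds for the other centers.

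The preparatory descent estimate follows MacQueen (1967) and the almost-supermartingale pattern of Robbins and Siegmund (1971). The treatment of sample-dependent stepsizes by a telescoping correction comes from the analysis of AdaGrad (Ward et al. 2020, Wang et al. 2023).

The results are as follows. Under absolute continuity and the moment condition alone, Proposition 1 gives convergence on the event that an explicit remainder is summable. Proposition 2 shows that this event has probability one if $r=2$, if the support is bounded, or if a density bound holds that covers nondegenerate normal and lognormal distributions. Section 3 describes the case that remains open.

*Notation:* We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the $r$-norm, and $Y(z)=1+\|z\|$. The function $\varphi(u)=\operatorname{sign}(u)|u|^{r-1}$ acts componentwise, and $0^0=1$. Constants $C$ may change from line to line but do not depend on the iteration.

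## 2. The Algorithm and Its Convergence

Section 2.1 collects deterministic facts, and Section 2.2 states the algorithm. Section 2.3 proves convergence when the remainder is summable, and Section 2.4 verifies summability in the three cases above.

### 2.1. The Quantization Error

The following assumption of Löhndorf and Wozabal (2023) is in force throughout.

**Assumption 1.** *The distribution $P$ on $\mathbb R^d$ is absolutely continuous, $r\ge2$, and $\int Y^{2r-2}\,dP<\infty$.*

For a finite family of points $x=(x_i)$, the quantization error is
$$D(x)=\int f(x,z)\,P(dz),\qquad f(x,z)=r^{-1}\min_i\|x_i-z\|^r .$$
Ties between distinct points $y,y'$ have probability zero. Indeed, if $y_j\ne y_j'$, then $\|y-z\|^r-\|y'-z\|^r$ is strictly monotone in $z_j$, and Fubini's theorem applies.

A *configuration* is a tuple $x=(x_1,\dots,x_N)$ of distinct centers. Denote its Voronoi cells by $\Gamma_i(x)$, and put
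$$p_i(x)=P[\Gamma_i(x)],\qquad g_i(x)=\int_{\Gamma_i(x)}\varphi(x_i-z)\,P(dz).$$
The function $f(\cdot,z)$ is locally Lipschitz with constant $CY(z)^{r-1}$. We may therefore differentiate under the integral at any tuple for which the nearest index is almost everywhere unique. In particular, $\nabla D=g$ at every configuration (cf. Graf and Luschgy 2000, Lemma 4.10).

For $B\ge1$, call $x$ *$B$-anchored* if $\min_i\|x_i\|\le B$. In that case, with $\sigma^2=\int(BY)^{2r-2}dP$,
$$\|x_i-z\|\le BY(z)\ \text{ on }\Gamma_i(x),\qquad \int_{\Gamma_i(x)}|x_{ij}-z_j|^{2r-2}P(dz)\le\sigma^2,\qquad |g_{ij}(x)|\le\sigma\sqrt{p_i(x)}. \tag{1}$$

Centers may merge or escape, so we take limits in the compact space $(\mathbb R^d\cup\{\infty\})^N$. Let $x$ be a point of this space whose finite components form a nonempty set $X$, and put $D(x)=D(X)$. Call $c\in X$ a *site* if its Voronoi cell $V_c$ in $X$ has positive probability. Write $Z(x)$ for the set of sites and
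$$\gamma_c=\int_{V_c}\varphi(c-z)\,P(dz).$$
Deleting the points that are not sites changes the cells only by null sets. Hence $D(x)$, $P[V_c]$, and $\gamma_c$ depend only on $Z(x)$.

**Lemma 1.** *Let configurations $x^m$, with any fixed number of centers, converge to such an $x$, and let $Z=Z(x)$.*

1. *$D(x^m)\to D(Z)$, and for every $c\in Z$,*
$$\sum_{i:\,x_i=c}p_i(x^m)\to P[V_c],\qquad \sum_{i:\,x_i=c}g_i(x^m)\to\gamma_c .$$
*If $x_i\notin Z$, then $p_i(x^m)\to0$ and $g_i(x^m)\to0$.*
2. *If $x_i=x_{i'}\in Z$ with $i\ne i'$ and $g_i(x^m)\to0$, then $p_i(x^m)\to0$.*
3. *$g(x^m)\to0$ if and only if every $c\in Z$ has $\gamma_c=0$ and is the limit of exactly one center.*
4. *If $\gamma_c=0$ for all $c\in Z$, there is a $\rho>0$ such that $D(Z\cup\{y\})<D(Z)$ whenever $0<\|y-c\|\le\rho$ for some $c\in Z$.*

*Proof.* Almost every $z$ has a unique nearest point $c$ in $X$, and this point is a site. For large $m$, the center of $x^m$ nearest to $z$ is one of those that tend to $c$. The first point follows from (1) and dominated convergence.

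For the second point, let $c=x_i$. By passing to subsequences, we may assume that $v^m=(x^m_{i'}-x^m_i)/\|x^m_{i'}-x^m_i\|$ tends to some $v\neq0$. Convexity of $\|\cdot-z\|^r$ gives
$$\langle\varphi(x^m_{i'}-z),v^m\rangle\ge0\qquad\text{for }z\in\Gamma_i(x^m).$$
Both this function of $z$ and $\langle\varphi(x^m_i-z),v^m\rangle$ converge in $L^1(P)$ to $\psi(z)=\langle\varphi(c-z),v\rangle$. Therefore
$$\int_{\Gamma_i(x^m)}|\psi|\,dP=\langle g_i(x^m),v^m\rangle+o(1)\to0 .$$
Since $\psi$ is strictly monotone in any coordinate with $v_j\ne0$, it is nonzero almost everywhere. Thus $p_i(x^m)\to0$.

The third point follows from the first two, because the total mass of the centers tending to a site has a positive limit.

If the fourth point fails, there are points $y^m\notin Z$ that tend to some $c\in Z$ and have null cells in $Z\cup\{y^m\}$. The configurations $(Z,y^m)$ then have gradient zero while two of their centers tend to $c$. This contradicts the third point. □

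### 2.2. The Stochastic Quasi-Newton Algorithm

Let $\xi^1,\xi^2,\dots$ be independent samples from $P$. The starting point $x^1$ is any fixed configuration. An independently sampled starting point is covered by conditioning. For $i\in[N]$ and $j\in[d]$, put $a^1_{ij}=1$ and
$$u^k_{ij}=x^k_{ij}-\xi^k_j,\qquad G^k_{ij}=\mathbb 1_{\Gamma_i(x^k)}(\xi^k)\,\varphi(u^k_{ij}),\qquad h^k_{ij}=\mathbb 1_{\Gamma_i(x^k)}(\xi^k)\,(r-1)|u^k_{ij}|^{r-2}.$$
The update, read componentwise, is
$$a^{k+1}=a^k+h^k,\qquad x^{k+1}=x^k+\Delta^k,\qquad \Delta^k=-G^k/a^{k+1}. \tag{2}$$
This is (12)–(13) of Löhndorf and Wozabal (2023), whose matrix $H_i^k$ has diagonal entries $1/a^{k+1}_{ij}$. Equivalently,
$$\Delta^k=-\frac{s^ku^k}{r-1},\qquad s^k=\frac{h^k}{a^{k+1}}\in[0,1). \tag{3}$$
Every coordinate of the selected center thus moves toward the sample. That center remains the unique nearest one, so the centers almost surely stay distinct.

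We write $g^k=g(x^k)$, $p_i^k=p_i(x^k)$, and $\mathbb E_k$ for the expectation given $\xi^1,\dots,\xi^{k-1}$. Then $\mathbb E_kG^k=g^k=\nabla D(x^k)$.

### 2.3. Convergence Analysis

Besides the strong law of large numbers and Kronecker's lemma, we use one standard result (Williams 1991, Sections 12.13–12.14).

**(M)** *Let $M$ be a square-integrable martingale with $M_0=0$, and let $\langle M\rangle_n=\sum_{k\le n}\mathbb E_k(M_k-M_{k-1})^2$. Almost surely, $M_n$ converges if $\langle M\rangle_\infty<\infty$, and $M_n/\langle M\rangle_n\to0$ otherwise.*

In particular, bounded increments imply $M_n=o(n)$. We first consider centers whose average mass $\pi_i^k=k^{-1}\sum_{l<k}p_i^l$ is not small.

**Lemma 2.** *Almost surely, the following holds.*

1. *For every $\nu>0$, there is a $\kappa>0$ such that, for all large $k$, $\pi^k_i\ge\nu$ implies $\min_ja^k_{ij}\ge\kappa k$.*
2. *There is a $B\in\mathbb N$ such that all $x^k$ are $B$-anchored. Moreover, $a^k_{ij}=O(k)$.*

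*Proof.* It suffices to treat rational $\nu$. By absolute continuity, there is a $t>0$ such that every slab $\{z:|z_j-y|\le t\}$ has probability at most $\nu/2$. The event $\{\xi^l\in\Gamma_i(x^l),\ |u^l_{ij}|>t\}$ then has conditional probability at least $p_i^l-\nu/2$. By (M), it occurs at least $k(\pi_i^k-\nu/2-o(1))$ times before iteration $k$. Each occurrence adds at least $t^{r-2}$ to $a_{ij}$, which proves the first point.

For the second point, fix a coordinate, drop the indices, and mark updated values by $+$. Let $K=(r-1)2^{r-2}$. We claim that
$$\Phi=a|x|^r+K|x|^{2r-2}\qquad\text{satisfies}\qquad\Phi^+\le\Phi+C|\xi|^{2r-2}. \tag{4}$$
Suppose that $|x|\le r|\xi|$. By (3) and convexity, $a^+|x^+|^r\le a|x|^r+h(|x|^r+|\xi|^r)$. Since $h\le C|\xi|^{r-2}$ and $|x^+|\le r|\xi|$, this gives (4).

Suppose that $|x|>r|\xi|$. Then $h\le K|x|^{r-2}$, and (3) gives $|x^+|\le(1-s/r)|x|$. Using $a^+(1-s)=a$, $a^+s=h$, and
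$$(1-s/r)^{2r-2}\le(1-s/r)^r\le1-s+s^2/2\le1-s/2,$$
we obtain $\Phi^+-\Phi\le\frac s2\,(h|x|^r-K|x|^{2r-2})\le0$. This proves (4).

By (4) and the strong law, $a^k_{ij}|x^k_{ij}|^r=O(k)$. For each $k\ge2$, some center has $\pi_i^k\ge1/(2N)$, and the first point then bounds its norm uniformly in $k$. Finally, $h^k_{ij}\le(r-1)(BY(\xi^k))^{r-2}$ by (1), so the strong law gives $a^k_{ij}=O(k)$. □

For $\varepsilon\in(0,1]$, define the remainder and the event on which it is summable by
$$R_k=\sum_{i,j}|\Delta^k_{ij}|^{1+\varepsilon}\int_{\Gamma_i(x^k)}Y^{r-1-\varepsilon}\,dP,\qquad \Omega_\varepsilon=\Big\{\sum_kR_k<\infty\Big\}.$$

**Lemma 3.** *Almost surely on $\Omega_\varepsilon$, $D(x^k)$ converges and $\sum_{l\le k}\|g^l\|^2=o(k)$.*

*Proof.* Fix $B\in\mathbb N$, and let $I_k$ be the indicator that $x^k$ is $B$-anchored. By Lemma 2, it suffices to prove the claim on the event that all $I_k$ equal one.

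On this event, let $z\in\Gamma_i(x^k)$ and $t=\|\Delta_i^k\|$, and consider
$$f(x^{k+1},z)-f(x^k,z)-\langle\varphi(x_i^k-z),\Delta^k_i\rangle .$$
If $t\le Y(z)$, this is at most $Ct^2Y(z)^{r-2}$, by $f(x^{k+1},z)\le r^{-1}\|x_i^{k+1}-z\|^r$ and Taylor's formula. If $t>Y(z)$, it is at most $CtY(z)^{r-1}$, by $f(x^{k+1},z)\le(BY(z))^r$ and (1). In both cases it is at most $Ct^{1+\varepsilon}Y(z)^{r-1-\varepsilon}$. Integration yields
$$D(x^{k+1})-D(x^k)\le\sum_{i,j}g^k_{ij}\Delta^k_{ij}+CR_k. \tag{5}$$

Now fix a coordinate and drop $i,j$. With $\delta^k=1/a^k-1/a^{k+1}$, we have $\Delta^k=-G^k/a^k+G^k\delta^k$ and $(\delta^k)^2\le\delta^k/a^k$. Whenever $I_k=1$, (1) and the Cauchy–Schwarz inequality give
$$\mathbb E_k[g^k\Delta^k]\le-\frac{(g^k)^2}{a^k}+\sigma|g^k|\sqrt{\frac{\mathbb E_k\delta^k}{a^k}}\le-\frac{(g^k)^2}{2a^k}+\frac{\sigma^2}2\,\mathbb E_k\delta^k. \tag{6}$$
Since $\sum_k\delta^k\le1$, the series $\sum_k\mathbb E_k\delta^k$ is almost surely finite. Put
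$$Q_n=\sum_{k\le n}I_k\frac{(g^k)^2}{a^k},\qquad M_n=\sum_{k\le n}I_k\big(g^k\Delta^k-\mathbb E_k[g^k\Delta^k]\big).$$
From $|\Delta^k|\le|G^k|/a^k$ and $a^k\ge1$, we get $\langle M\rangle_n\le\sigma^2Q_n$. Hence $M_n\le Q_n/4+O(1)$ by (M). Summing (5) on $\Omega_\varepsilon$ and using (6) gives
$$0\le D(x^{n+1})\le O(1)-\tfrac14\sum_{i,j}Q_{n,ij}.$$
Thus every $Q_n$ is bounded, and every $M_n$ converges by (M). By (5) and (6), the increments of the nonnegative sequence $D(x^k)$ are bounded above by the terms of a convergent series, so $D(x^k)$ converges. Since $a^k=O(k)$, we also have $\sum_k\|g^k\|^2/k<\infty$, and Kronecker's lemma completes the proof. □

We can now pass from averages to the whole sequence.

**Proposition 1.** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. Almost surely on $\Omega_\varepsilon$, we have $\nabla D(x^k)\to0$, and $D$ is differentiable with gradient zero at every limit point of $(x^k)$ in $\mathbb R^{N\times d}$.*

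*Proof.* Fix a path in $\Omega_\varepsilon$ on which Lemmas 2 and 3 and the strong law for $Y(\xi^k)^{r-1}$ hold. Suppose that $\|g^{k_m}\|$ stays bounded away from zero for some $k_m\to\infty$. We may assume that $x^{k_m}\to x^*$ in $(\mathbb R^d\cup\{\infty\})^N$ and that $\pi_i^{k_m}\to\nu_i$ for all $i$. Let $S=\{i:\nu_i>0\}$.

Call a sequence $(l_m)$ *adjacent* if $l_m/k_m\to1$. Let $\mathcal L$ be the set of subsequential limits of $x^{l_m}$ over all adjacent sequences. The iterates are anchored, so Lemma 1 applies to each of these limits.

We will twice use the following observation. If nonnegative numbers $b_l$ have sum $o(k_m)$ over $[1,k_m)$, or over $(k_m,2k_m]$, then $b_{l_m}\to0$ for an adjacent sequence in that range. Indeed, if the sum is at most $\eta_m^2k_m$ with $0<\eta_m\to0$, the smallest of the $\lceil\eta_mk_m\rceil$ terms closest to $k_m$ is at most $\eta_m$.

*Step 1: The centers in $S$ stand still.* Let $i\in S$ and let $(l_m)$ be adjacent. For large $m$ and all $l$ between $k_m$ and $l_m$, we have $\pi_i^l\ge\nu_i/2$. Lemma 2 and (1) then give $\|\Delta_i^l\|\le CY(\xi^l)^{r-1}/k_m$. By the strong law, the sum of these bounds tends to zero. Hence $x_i=x_i^*$ for all $x\in\mathcal L$.

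*Step 2: All limits in $\mathcal L$ have the same sites.* By Lemma 3 and the definition of $S$, the observation applies to
$$b_l=\|g^l\|^2+\sum_{i\notin S}p_i^l$$
on $[1,k_m)$. Take a limit along the resulting sequence, and let $Z$ be its set of sites. By Lemma 1(1), every $c\in Z$ has $\gamma_c=0$ and is the limit of a center in $S$.

By Step 1, every $x\in\mathcal L$ therefore contains $Z$ among its components. Moreover, $D(x)=\lim_kD(x^k)=D(Z)$. It follows that $f(x,\cdot)=f(Z,\cdot)$ almost everywhere, and since ties are null, $Z(x)=Z$. With $\rho$ from Lemma 1(4), it also follows that
$$x\in\mathcal L,\quad c\in Z,\quad\|x_i-c\|\le\rho\qquad\Longrightarrow\qquad x_i=c. \tag{7}$$

*Step 3: Two centers cannot share a site.* Since $g^{k_m}\not\to0$, Lemma 1(3) yields a site $c\in Z$ that occurs at least twice in $x^*$. Let $\mu(l)$ count the centers of $x^l$ in the closed ball of radius $\rho$ around $c$. Then $\mu(k_m)\ge2$ for large $m$.

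By Lemma 3 and the observation, $g^{n_m}\to0$ for an adjacent sequence with $n_m>k_m$. Along a subsequence on which $x^{n_m}$ converges, Lemma 1(3) and (7) give $\mu(n_m)=1$ for large $m$. Only one center moves per iteration, so there are times $t_m\in[k_m,n_m)$ with
$$\mu(t_m)=2,\qquad\mu(t_m+1)=1 .$$

Pass to a subsequence on which $x^{t_m}$ converges, the same center $i$ leaves the ball, and the same center $i'$ stays. By (7), exactly these two centers of $x^{t_m}$ tend to $c$. Thus $\|\Delta_i^{t_m}\|\ge\rho-o(1)$. Since
$$p_i^k\|\Delta_i^k\|^{1+\varepsilon}\le R_k\to0,$$
we get $p_i^{t_m}\to0$, and $g_i^{t_m}\to0$ by (1). Lemma 1(1) now gives $p_{i'}^{t_m}\to P[V_c]>0$ and $g_{i'}^{t_m}\to\gamma_c=0$. This contradicts Lemma 1(2) and proves $g^k\to0$.

Finally, let $x\in\mathbb R^{N\times d}$ be a limit point of $(x^k)$. By Lemma 1(3), each site occurs once in $x$ and has $\gamma_c=0$. The nearest index is therefore almost everywhere unique, and differentiation under the integral gives $\nabla D(x)=0$. □

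**Remark 1.** The event $\Omega_1$ contains every run with $\sum_k\|\Delta^k\|^2<\infty$. This includes almost every run in which each center is selected either finitely often or with positive lower frequency. For a center of the second kind, (M) gives $\liminf_k\pi_i^k>0$. Lemma 2 then yields $\|\Delta_i^k\|^2\le CY(\xi^k)^{2r-2}/k^2$, which is almost surely summable.

### 2.4. Summability of the Remainder

We now give conditions under which the event in Proposition 1 has probability one.

**Assumption 2.** *At least one of the following holds:*

- *(a) $r=2$;*
- *(b) $P$ has bounded support;*
- *(c) each of the $d$ coordinate marginals of the finite measure $Y^{2r-2}\,dP$ has a bounded density.*

**Remark 2.** Assumption 1 makes the densities in (c) integrable. They are bounded if the density of $P$ is at most $CY^{-(2r-2+d)}$. This holds for nondegenerate normal and lognormal distributions, and for multivariate $t$-distributions with more than $2r-2$ degrees of freedom.

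**Proposition 2.** *Under Assumptions 1 and 2, almost surely $\nabla D(x^k)\to0$, and every limit point of $(x^k)$ in $\mathbb R^{N\times d}$ is a stationary point of $D$.*

*Proof.* By Proposition 1, it suffices to find an $\varepsilon$ for which $\Omega_\varepsilon$ has probability one. Fix a coordinate $(i,j)$, drop these indices, and put $w^k=(a^k)^{-\varepsilon}s^k$. Since $(1-s)^\varepsilon\le1-\varepsilon s$, we have $\varepsilon w^k\le(a^k)^{-\varepsilon}-(a^{k+1})^{-\varepsilon}$. Also, $|\Delta^k|\le s^k|u^k|$ and $|\Delta^k|\le|u^k|^{r-1}/a^k$. Hence
$$\sum_kw^k\le1/\varepsilon,\qquad|\Delta^k|^{1+\varepsilon}\le w^k|u^k|^{b},\qquad b=1+\varepsilon(r-1). \tag{8}$$
In case (b), the $u^k$ are bounded by (3), so (8) with $\varepsilon=1$ finishes the proof.

In the other cases, fix $B\in\mathbb N$, define $I_k$ as before, and condition on a past with $I_k=1$. Regard $u,h,w$ as functions of the sample $z\in\Gamma=\Gamma_i(x^k)$, and mark values at a second point $z'$ by a prime. We will show that
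$$\int_\Gamma\int_\Gamma w\,|u|^b\,(Y')^{r-1-\varepsilon}\,P(dz)P(dz')\le C\int_\Gamma w\,dP=C\,\mathbb E_kw^k \tag{9}$$
with a deterministic $C$. Together with (8), this gives $\mathbb E\sum_kI_kR_k<\infty$ for every $B$, and the result follows from Lemma 2.

In case (a), take $\varepsilon=1$. Then $w$ is constant on $\Gamma$, $b=2$, and the exponent of $Y'$ is zero. Thus (9) follows from (1).

In case (c) with $r>2$, choose $\alpha$ with $\max(2,r-1)<\alpha<r$. Define $\varepsilon\in(0,1)$ by $b=r/\alpha$, and put $\beta=(r-2)/(\alpha-1)<1$. Where $|u|\le|u'|$, the integrand in (9) is at most $Cw(Y')^{2r-2}$, by (1) and $b\le r-1$.

Where $0<|u'|<|u|$, apply Young's inequality with exponent $\alpha$, whose conjugate is below $2$:
$$|u|^{b}(Y')^{r-1}=\big(|u|^r|u'|^{r-2}\big)^{1/\alpha}\cdot(Y')^{r-1}|u'|^{-(r-2)/\alpha}\le|u|^r|u'|^{r-2}+(Y')^{2r-2}|u'|^{-\beta}.$$
Here $h'\le h$, so $hh'/(a+h)\le hh'/(a+h')$, that is, $w|u'|^{r-2}\le w'|u|^{r-2}$. The integrand in (9) is therefore almost everywhere at most
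$$w'|u|^{2r-2}+Cw\,(Y')^{2r-2}\big(1+|u'|^{-\beta}\big).$$
By (1), the first term integrates to at most $\sigma^2\int_\Gamma w\,dP$. By (c) and $\beta<1$, the integral $\int Y(z)^{2r-2}|y-z_j|^{-\beta}P(dz)$ is bounded uniformly in $y\in\mathbb R$. The second term thus integrates to at most $C\int_\Gamma w\,dP$, which proves (9). □

## 3. Conclusion

One descent estimate and one compactness argument prove the convergence statement of Löhndorf and Wozabal (2023) under Assumptions 1 and 2. For $r=2$, this is their full statement. In particular, it covers MacQueen's procedure for every absolutely continuous distribution with finite variance.

We neither prove nor refute the statement when $r>2$, the support is unbounded, and condition (c) fails. By Remark 1, a failure would require a center that is selected infinitely often but with lower frequency zero. The obstacle to our estimate is a cell whose mass lies very close to the hyperplane $z_j=x_{ij}$. Such mass adds almost nothing to $a_{ij}$, so a rare, remote sample can still move the center a long way.
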